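# Work-Optimal Parallel Smoothing of State Space Models via Branching Scans

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle filters estimate the likelihood of $T$ observations to constant relative error with work of order $T^2$, but they are sequential and not differentiable. Parallel variational Monte Carlo (PVMC) removes both defects by summing over all trajectories through independently drawn particles. With inexact proposals, its work for the same variance is of order $T^4$. We show that this price is unnecessary. We construct an unbiased, differentiable importance smoother, the *branching scan*, which evaluates the model in a single batch. It reaches relative error $\varepsilon$ with $O(T^2/\varepsilon^2)$ work and $O(\log(T/\varepsilon))$ span, and its smoothing estimates have the accuracy of order $1/\varepsilon^2$ exact posterior draws. No mixing or forgetting is assumed. For data generated by the model, upper bounds on the densities suffice. We prove that both orders are optimal among all black-box algorithms, including adaptive and biased ones. Among single-batch algorithms, the number of evaluations is also optimal in the constant that measures the quality of the proposal.

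## 1. Introduction

Learning a state space model (SSM) requires its likelihood and expectations under its smoothing distribution. For nonlinear models, these are usually estimated by Monte Carlo, in one of two ways.

The first is the particle filter. Under mixing assumptions, $N$ particles give a relative variance of order $T/N$ for the likelihood (Cérou et al., 2011). Constant accuracy therefore costs $T^2$ operations. These are spread over $T$ consecutive stages, and resampling makes the output discontinuous in the parameters.

The second is importance smoothing. PVMC (Brady et al., 2026) draws $N$ particles independently at each time and sums over all $N^T$ trajectories by a parallel scan. It is unbiased and differentiable, and its span is $O(\log N\log T)$. However, it evaluates $N^2T$ transition densities and performs $N^3T$ operations. Its published variance bound is $1/N$ times the variance of a single trajectory weight, which is typically exponential in $T$.

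This leaves a basic question: can parallel, differentiable smoothing be as cheap as sequential smoothing? If the model forgets quickly, one can cut the record into short overlapping windows. If it does not, information has to cross the whole record, and dense matrix products appear unavoidable.

We answer the question affirmatively. Our estimator sums over a sparse, fixed family of trajectories. The family is structured enough to be summed by a small, shallow circuit, yet two of its members rarely share a particle.

| Method | Work | Span | Differentiable |
|---|---|---|---|
| Particle filter, under mixing | $T^2$ | at least $T$ | no |
| PVMC, inexact proposals | $T^4$ | $\log^2T$ | yes |
| Branching scan | $T^2$ | $\log T$ | yes |
| Lower bound for any algorithm | $T^2$ | $\log T$ | – |

*Table 1. Order in $T$ of the cost of a small constant relative variance.*

The paper makes three contributions.

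- We construct the branching scan and bound its cost and its likelihood, smoothing and sampling errors (Theorems 3.1 and 3.2).
- We verify its single hypothesis from local upper bounds on the model densities, with no mixing assumption (Proposition 3.1).
- We prove matching lower bounds (Theorem 3.3).

Section 2 fixes notation. Section 3 presents the method and the results, Section 4 covers earlier work, and Section 5 gives examples. Section 6 states what remains open. The main proofs are in the appendices.

## 2. Background

The branching scan uses the same proposals and importance kernels as PVMC. We recall these and fix a cost model.

**State-space models:** Let $X_t\sim M_t(\cdot\mid X_{t-1})$ and $Y_t\sim H_t(\cdot\mid X_t)$ for $1\le t\le T$, where $T\ge2$. The state $X_0$ is a fixed dummy, so $M_1$ is the initial law. All kernels have densities with respect to fixed σ-finite measures, and

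$$p(x,y)=\prod_{t=1}^T M_t(x_t\mid x_{t-1})H_t(y_t\mid x_t).$$

For a record $y=y_{1:T}$, the likelihood is $L=p(y)\in(0,\infty)$ and the smoothing distribution is $Q=p(\cdot\mid y)$.

**Importance smoothing:** Fix a proposal $V=\prod_tV_t(\cdot\mid y)$ with $Q\ll V$, and put

$$K_t(x_{t-1},x_t)=\frac{M_t(x_t\mid x_{t-1})H_t(y_t\mid x_t)}{V_t(x_t\mid y)},\qquad \frac{dQ}{dV}=\frac1L\prod_tK_t .$$

PVMC averages $\prod_tK_t$ over all trajectories through $N$ draws from each $V_t$. Projecting onto single particles shows that its relative variance is at least $N^{-1}\sum_t\chi^2(Q_t\Vert V_t)$. If these divergences are bounded away from zero, bounded variance requires $N\gtrsim T$. This explains its entry in Table 1, where matrices are multiplied in the usual way.

**Work and span:** A proposal draw, a density evaluation and a binary arithmetic operation each have unit cost. Work is the size of the resulting circuit, and span is its depth. Wiring that depends on neither the model nor the data is prepared in advance. We use the following theorem of Kaltofen and Singer (1991). If an arithmetic circuit of size $s$ and depth $d$ computes a function, then a circuit of size $O(s)$ and depth $O(d)$ computes all its first partial derivatives.

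## 3. The branching scan

**Covering condition:** For $S\subseteq\{1,\dots,T\}$, let $Q_S$ and $V_S$ be the marginals on the times in $S$, and set

$$\kappa_S(y)=\big\Vert dQ_S/dV_S\big\Vert_{L^\infty(V_S)}.$$

Fix $\kappa\ge2$. A random record $Y$ is *$\kappa$-covered* if

$$\mathbb E\,\kappa_S(Y)\le\kappa^{|S|}\quad\text{for every }S. \tag{1}$$

A fixed record is a special case. Condition (1) allows correlations that never decay. For data generated by the model, it follows from local upper bounds.

**Proposition 3.1.** *Let $\lambda_t(x_t\mid y_{t-1})$ and $\nu_t(y_t\mid y_{t-1})$ be probability densities, where $y_0$ is a dummy. Let $U_t(x_t,y_t)\ge1$ and $W_t(x_t)\ge1$, with $U_0=W_0=1$. Suppose that, for constants $a,b,c\ge1$,*

$$M_t(x_t\mid x_{t-1})\,W_t(x_t)\le a\,U_{t-1}(x_{t-1},y_{t-1})\,\lambda_t(x_t\mid y_{t-1}), \tag{E1}$$

$$\lambda_t(x_t\mid y_{t-1})\,H_t(y_t\mid x_t)\,U_t(x_t,y_t)\le b\,\nu_t(y_t\mid y_{t-1})\,V_t(x_t\mid y)\,W_t(x_t), \tag{E2}$$

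$$\mathbb E[U_t(X_t,Y_t)\mid X_s=x]\le c\,W_s(x),\qquad 0\le s\le t. \tag{E3}$$

*Then a record drawn from the model is $\kappa$-covered for every $\kappa\ge a^2bc$.*

*Proof.* See Appendix A.

The case $U_t=W_t=1$ covers all models with bounded densities on compact spaces. The weights $U_t$ and $W_t$ handle unbounded spaces (Section 5).

**The estimator:** By appending dummy times, which at most doubles $T$, we may assume $T=2^J-1$. We also add a dummy time $T+1$. Each dummy time has a single state $*$, and each appended time has $K_t=1$. Choose $h\in\{0,\dots,J\}$ and set

$$k=\lceil12\kappa\rceil,\qquad n_j=\big\lceil64\kappa\,(7/4)^{\min(j,h)}\big\rceil,\qquad r_j=\begin{cases}3,&j\le h,\\1,&j>h.\end{cases}$$

Particles are distinguished by their positions in lists, even when their values coincide.

> **Algorithm 1.** $\mathrm{Scan}(s,t,\mathcal A,\mathcal B)$
>
> **Input:** a dyadic interval $[s,t]$ of *level* $j$, meaning $t-s=2^j$, and particle lists $\mathcal A$ at time $s$ and $\mathcal B$ at time $t$.
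>
> **Output:** a matrix $G$ indexed by $\mathcal A\times\mathcal B$.
>
> 1. If $j=0$, return $G(\alpha,\beta)=K_t(\alpha,\beta)$.
> 2. Put $u=(s+t)/2$. For $i=1,\dots,r_j$ in parallel, draw a new list $\mathcal C_i$ of $n_j$ independent particles from $V_u$. Compute $G_i^-=\mathrm{Scan}(s,u,\mathcal A,\mathcal C_i)$ and $G_i^+=\mathrm{Scan}(u,t,\mathcal C_i,\mathcal B)$.
> 3. For each entry $(\alpha,\beta)$ in parallel, draw $k$ *labels* $(i_q,\gamma_q)$ uniformly from $\{(i,\gamma):\gamma\in\mathcal C_i\}$. All labels are independent. Return
> $$G(\alpha,\beta)=\frac1k\sum_{q=1}^kG^-_{i_q}(\alpha,\gamma_q)\,G^+_{i_q}(\gamma_q,\beta).$$

The estimate $\hat L$ is the average of $R$ independent copies of $\mathrm{Scan}(0,2^J,\{*\},\{*\})$. No random choice depends on a kernel value, so all kernels can be evaluated in one batch. Moreover, $\hat L$ is a polynomial in the kernel values with fixed nonnegative coefficients. It is therefore as smooth in the parameters as the densities and the reparameterised proposals are.

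The schedule has a simple explanation. Merging two halves roughly doubles a small relative variance, and averaging three replicates then divides it by three. The midpoint lists must grow faster than $(3/2)^j$ for their errors to be summable. They grow more slowly than $2^j$, which makes their costs summable.

### 3.1 Routes and their overlap

A *route* from an entry is generated as follows. Choose $q$ uniformly from $\{1,\dots,k\}$ and visit the particle $\gamma_q$. Then continue independently from the two entries in the $q$-th summand. A route through the whole estimator first chooses one of the $R$ copies uniformly.

A route visits one particle at each time. By induction, $\hat L$ is the average of $\prod_tK_t$ over routes. Reweighting routes by this product gives a probability measure $\hat Q$ on trajectories. If $\hat L=0$, define $\hat Q$ arbitrarily.

Generate two routes independently, given the labels. Let $\mathcal S$ be the set of times in $\{1,\dots,T\}$ at which they visit the same particle. The law of $\mathcal S$ depends on neither the model nor the data.

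**Theorem 3.1.** *Let $N=3^h$. One copy of the scan uses $O(\kappa^2NT)$ kernel evaluations, $O(\kappa^3NT)$ work and $O(\log T\log\kappa)$ span. Two routes through this copy satisfy*

$$\mathbb E\,\kappa^{|\mathcal S|}\le2\exp\Big(\frac{9(T+1)}{16N}\Big).$$

*Proof.* See Appendix B.

For PVMC with $N$ particles, the corresponding moment is $(1+(\kappa-1)/N)^T$. The scan has the same dependence on $T/N$, with work that is linear in $N$ instead of cubic. From now on, $h$ is the least integer with $3^h\ge T+1$.

### 3.2 Accuracy

**Theorem 3.2 (main theorem).** *The estimate $\hat L$ is unbiased. One can compute $\hat L$, all time marginals of $\hat Q$, and a draw from $\hat Q$ using one batch of $O(\kappa^2RT^2)$ kernel evaluations, with*

$$O(\kappa^3RT^2)\ \text{work}\qquad\text{and}\qquad O(\log T\log\kappa+\log R)\ \text{span}.$$

*If the record $Y$ is $\kappa$-covered, the following hold. Expectations and probabilities are over both the record and the algorithm.*

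*(a) $\mathbb E(\hat L/L-1)^2\le4/R$.*

*(b) For every $F\in L^2(Q)$, which may depend on $Y$, and every $0<\varepsilon\le1$,*

$$\mathbb P\Big(|\hat Q(F)-Q(F)|>\varepsilon\sqrt{\operatorname{Var}_QF}\Big)\le\frac{32}{R\varepsilon^2}.$$

*(c) The law $\bar Q$ of the draw, given $Y$, satisfies $\mathbb E\Vert\bar Q-Q\Vert_{\mathrm{TV}}\le4/R$.*

*Proof.* See Appendix C.

Up to the factor 32, part (b) is Chebyshev's bound for $R$ exact posterior draws. Taking $R\asymp\varepsilon^{-2}$ gives the costs stated in the abstract.

**Remark 3.1.** The proof uses the labels only through the mean of $\kappa^{|\mathcal S|}\mathbf 1_{\mathcal S\ne\varnothing}$. Hence one fixed choice of labels gives (a)–(c) for all covered models simultaneously.

**Remark 3.2.** Averaging over all labels in step 3 turns that step into ordinary matrix products. The accuracy and work bounds still hold, and the span becomes $O(\log T\log(\kappa T)+\log R)$. See Appendix B.

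### 3.3 Optimality

A black-box algorithm knows the record, the proposals and the observation densities. It learns about the transitions through queries. An *evaluation* returns $M_t(x'\mid x)$, and a *simulation* returns a draw from $M_t(\cdot\mid x)$.

**Theorem 3.3.** *There is an absolute constant $c_0>0$ with the following property. Let $T\ge2$, $\kappa\ge12$ and $0<\varepsilon\le1/2000$. Consider models and proposals for which every record is $\kappa$-covered, with the record drawn from the model. Suppose that, on each of them, an algorithm with at most $q$ queries estimates $L$ to relative error $\varepsilon$ with probability at least $2/3$. Then:*

*(i) $q\ge c_0T^2/\varepsilon^2$, even if the algorithm makes evaluations and simulations adaptively;*

*(ii) $q\ge c_0\kappa^2T^2/\varepsilon^2$ if its queries are a single batch of evaluations.*

*The same bounds hold for estimating a specified marginal smoothing probability to additive error $\varepsilon$.*

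*Proof.* See Appendix D.

The output of a circuit of bounded fan-in and depth $d$ depends on at most $2^{O(d)}$ queries. So (i) also forces span $\Omega(\log(T/\varepsilon))$. For fixed $\kappa\ge12$, the branching scan therefore has optimal work and optimal span at once. By (ii), its number of evaluations is optimal in $\kappa$, $T$ and $\varepsilon$ among single-batch methods.

### 3.4 Evidence lower bound and parameter learning

Let $\mathcal L=\mathbb E[\log\hat L\mid Y]$ be the evidence lower bound (ELBO) of the scan. Let $\mathcal D=\mathrm{KL}(V\Vert Q)$, which is the gap of the single-sample ELBO.

**Proposition 3.2.** *We always have $0\le\log L-\mathcal L\le\mathcal D$. If $Y$ is $\kappa$-covered, $R\ge4$ and $0<\delta\le1$, then with probability at least $1-\delta$ over $Y$,*

$$\log L-\mathcal L\le\frac4{\delta R}+(1+\mathcal D)\,e^{-\delta R/120}.$$

*For a fixed $\kappa$-covered record, the inequality holds with $\delta=1$.*

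*Proof.* See Appendix E.

For fixed $\delta$ and $\mathcal D$ polynomial in $T$, the gap is thus $O(1/R)$ once $R$ exceeds a multiple of $\log T$.

Theorem 3.2 also controls gradients. Hold the proposal fixed, and suppose that the model densities are positive and differentiable in a parameter $\theta$. Then $\nabla\log\hat L=\hat Q(\nabla\log p_\theta(\cdot,y))$. Whenever Fisher's identity holds, the exact score is the same expectation under $Q$, so part (b) applies to each coordinate.

In Bayesian learning, it is enough that each model be covered under its own law.

**Corollary 3.1.** *Let $\theta$ have prior $\pi$, and let $Y\sim p_\theta$. Suppose that, for every $\theta$, a record drawn from $p_\theta$ is $\kappa$-covered for that model and its proposal. Compute $\hat L_\theta$ with common random numbers, jointly measurably in $\theta$, and let $\hat\pi(d\theta)\propto\hat L_\theta\,\pi(d\theta)$. Then, whatever the dimension of $\theta$,*

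$$\mathbb E\Vert\hat\pi-\pi(\cdot\mid Y)\Vert_{\mathrm{TV}}\le2/\sqrt R .$$

*Proof.* See Appendix E.

## 4. Related work

Weighting all combinations of independent draws goes back at least to Neal (2003). It was developed by Aitchison (2019) and Kuntz et al. (2022), and Bowyer et al. (2024) extract posterior marginals from such estimators by differentiation. Särkkä and García-Fernández (2021) formulate smoothing as a parallel scan. PVMC (Brady et al., 2026) combines the two ideas and is our starting point.

Among other parallel smoothers, the closest is that of Corenflos et al. (2022). It merges blocks by resampling, so it is not differentiable. Its error bound is polynomial in $T$, with an exponent that grows with a bound on the weights. The block-iterative filter of Briand and Grubmüller (2026) obtains its speed-up from forgetting.

For sequential filters, variance bounds linear in $T$ are known under mixing (Cérou et al., 2011) and under drift and minorisation (Whiteley et al., 2012). Golowich et al. (2026) analyse sequential samplers under coverage conditions. González et al. (2026) average the error of static importance sampling over data generated by the model, and Proposition 3.1 takes the same viewpoint.

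Several ingredients have precedents. Nested averages over time slabs underlie the multilevel algorithm of Lüscher and Weisz (2001). Variance recursions like ours arise for polymers on hierarchical lattices (Cook and Derrida, 1989). Benjamini et al. (1998) control second moments by constructing random paths with few intersections. Olsson and Westerborn (2017) replace a full sum over particles by a few random terms. Our proof of Theorem 3.2(c) follows the minorisation argument of Andrieu et al. (2018). What is new, to our knowledge, is a family of trajectories that has small overlap, optimal circuit size and optimal depth simultaneously.

## 5. Examples

We verify the covering condition for four classes of models. In the first three, the record is drawn from the model. In each case $\kappa$ is independent of $T$. Below, $\xi_t$ and $\zeta_t$ are independent standard Gaussian vectors in $\mathbb R^d$.

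### 5.1 Bounded densities

Suppose that $M_t(x'\mid x)\le a\lambda_t(x')$ and $H_t(y\mid x)\le b\nu_t(y)$, and take $V_t=\lambda_t$. Proposition 3.1 applies with $U_t=W_t=1$ and $c=1$. The densities may vanish, and the chain may be periodic, reducible or time-inhomogeneous.

### 5.2 Lipschitz dynamics with direct observations

Let $X_t=f_t(X_{t-1})+\sigma\xi_t$ and $Y_t=X_t+\tau\zeta_t$, with $X_0=y_0$ fixed. Each $f_t$ is $\ell$-Lipschitz, where $\ell>0$ is arbitrary, so the dynamics may be unstable or chaotic. Put $s^2=\sigma^2+4\ell^2\tau^2$ and take

$$V_t=\mathcal N(y_t,4\tau^2I),\qquad U_t=e^{|x_t-y_t|^2/(8\tau^2)},\qquad W_t=1,$$

$$\lambda_t=\mathcal N(f_t(y_{t-1}),s^2I),\qquad \nu_t=\mathcal N(f_t(y_{t-1}),(s^2+2\tau^2)I).$$

We use the inequality $(u+v)^2/(A+B)\le u^2/A+v^2/B$. Applied to $|x'-f_t(y)|\le|x'-f_t(x)|+\ell|x-y|$, it gives (E1) with $a=(s/\sigma)^d$. Since $H_tU_t/V_t=2^de^{-|x_t-y_t|^2/(4\tau^2)}$, it also gives (E2) with $b=2^d(1+2\tau^2/s^2)^{d/2}$. Finally, (E3) holds with $c=(4/3)^{d/2}$.

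### 5.3 Stable dynamics with indirect observations

Let $X_0=0$ and $X_t=f_t(X_{t-1})+\sigma\xi_t$, where $|f_t(x)|^2\le r|x|^2+C$ and $r<1$. Suppose that for each $\delta>0$ there are a constant $b_\delta$ and a probability density $\nu_\delta$ with $H_t(y\mid x)\le b_\delta\nu_\delta(y)e^{\delta|x|^2}$. This includes stochastic volatility, and Gaussian observations whose mean grows at most linearly.

Fix $\vartheta\in(r,1)$. Choose $\delta$ small and then $s$ large, so that $\delta'=\delta+1/(2s^2)$ satisfies $2\sigma^2\delta'<1$ and $r\delta'/(1-2\sigma^2\delta')\le\vartheta\delta$. Take $V_t=\lambda_t=\mathcal N(0,s^2I)$, $W_t=W=e^{\delta|x|^2}$ and $U_t=W^\vartheta$. The identity

$$\sup_{x'}\Big\{\delta'|x'|^2-\frac{|x'-m|^2}{2\sigma^2}\Big\}=\frac{\delta'|m|^2}{1-2\sigma^2\delta'}$$

gives (E1). The assumption on $H_t$, used with $(1-\vartheta)\delta$, gives (E2). Integrating (E1) gives $M_tW\le aW^\vartheta\le W/2+C'$ for some constant $C'$. Iterating this yields (E3) with $c=1+2C'$.

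### 5.4 Fixed records

Suppose that $p(x_t\mid x_{t-1},y)\le\kappa V_t(x_t\mid y)$ for all $t$. The posterior is Markov, so the same bound holds for $p(x_t\mid y)$ and for $p(x_t\mid x_s,y)$ with $s<t$. Multiplying these bounds gives (1) for this record, wherever it came from.

This includes the classical strong mixing setting, in which $\lambda_t/a\le M_t\le a\lambda_t$ and $\sup_xH_t(y_t\mid x)\le b\inf_xH_t(y_t\mid x)$. There $p(y_{t+1:T}\mid x_t)$ varies by a factor of at most $a^2$, so $V_t=\lambda_t$ and $\kappa\ge a^3b$ suffice.

## 6. Conclusion

For covered state space models, logarithmic span, unbiasedness and differentiability can be had together at the optimal sequential cost in the horizon and the accuracy. Forgetting plays no part.

The result has limitations. The algorithm needs an upper bound on $\kappa$, which typically grows exponentially with the state dimension and is large when the transition noise is small. We have not determined the best dependence on $\kappa$ for adaptive algorithms, or whether the factor $\kappa^3$ in the work can be lowered to $\kappa^2$. The lower bounds use time-inhomogeneous black-box models and do not constrain methods that exploit smoothness. The numerical constants are not optimised, and we report no experiments.

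## A. Proof of Proposition 3.1

Fix $S\ne\varnothing$. In $p(x,y)=\prod_tM_tH_t$, bound $M_t$ by (E1) whenever $t\in S$ or $t-1\in S$. This costs at most $a^{2|S|}$.

For $t\in S$, the variable $x_t$ now occurs only in the factor $\lambda_tH_tU_t/W_t$. (When $t=T$, we insert $U_T\ge1$.) By (E2), this factor is at most $b\nu_tV_t$. Hence

$$p(x,y)\le(a^2b)^{|S|}\,V_S(x_S\mid y)\,g(x_{S^c},y). \tag{2}$$

Here $g$ has a factor $\nu_t(y_t\mid y_{t-1})$ for each $t\in S$. For each maximal run $[s,e]$ of consecutive times outside $S$, it has a factor

$$\frac{\lambda_s(x_s\mid y_{s-1})}{W_s(x_s)}\,H_s(y_s\mid x_s)\Big(\prod_{t=s+1}^eM_t(x_t\mid x_{t-1})H_t(y_t\mid x_t)\Big)U_e(x_e,y_e).$$

If $s=1$, the ratio $\lambda_s/W_s$ is replaced by $M_1$. If $e=T$, the factor $U_e$ is absent.

Integrate $g$ over all its variables, from the last time to the first. Each $\nu_t$ integrates to 1. A run with $e<T$ integrates to at most $c$ by (E3), whatever the earlier variables are. A run with $e=T$ integrates to at most 1. At most $|S|$ runs have $e<T$, so $\int g\le c^{|S|}$.

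Integrating (2) over $x_{S^c}$ gives

$$p(y)\,\kappa_S(y)\le(a^2b)^{|S|}\int g(x_{S^c},y)\,dx_{S^c}.$$

Integrating over $y$ now gives $\mathbb E\kappa_S(Y)\le(a^2bc)^{|S|}$. ∎

## B. Proof of Theorem 3.1

### B.1 Overlap

Put $\eta_j=4\kappa/n_j$, and define

$$d_0=1,\qquad d_j=1+\frac{(1+\eta_j)\,d_{j-1}^2-1}{r_j}.$$

**Lemma B.1.** *Start two routes from fixed entries $e,e'$ of the same call of level $j$. Let $\mathcal S$ be the set of interior times at which they share a particle. Then $\mathbb E\kappa^{|\mathcal S|}\le d_j$ if $e\ne e'$, and $\mathbb E\kappa^{|\mathcal S|}\le2d_j$ in all cases.*

*Proof.* At level 0 there are no interior times. Assume the claim at level $j-1$.

Condition on the labels $(i,\gamma)$ and $(i',\gamma')$ that the two routes read at the midpoint. The labels and route choices inside the child calls are independent of these, and are independent between different children. There are three cases.

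- If $i\ne i'$, the routes visit different midpoints and enter different calls. Then $\mathcal S=\varnothing$.
- If $i=i'$ and $\gamma\ne\gamma'$, they enter both children at distinct entries. The conditional moment is at most $d_{j-1}^2$.
- If the labels agree, the routes share the midpoint. The conditional moment is at most $\kappa(2d_{j-1})^2$.

If the two labels are independent and uniform, the moment is therefore at most

$$1-\frac1{r_j}+\frac1{r_j}\Big(d_{j-1}^2+\frac{4\kappa}{n_j}d_{j-1}^2\Big)=d_j .$$

The labels are independent and uniform when $e\ne e'$. They are also independent and uniform when $e=e'$ and the routes choose different indices $q$. The remaining event has probability $1/k$. So in all cases the moment is at most

$$d_j+\frac{4\kappa}{k}d_{j-1}^2\le d_j+\frac13d_{j-1}^2\le2d_j ,$$

because $d_j\ge d_{j-1}^2/r_j$. ∎

It remains to bound $d_J$. For $j\le h$, put $z_j=(3/2)^j(d_j-1)$. Since $r_j=3$ and $\eta_j\le\frac1{16}(4/7)^j$, the recursion gives

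$$z_j\le z_{j-1}+\frac12\Big(\frac23\Big)^{j-1}z_{j-1}^2+\frac1{48}\Big(\frac67\Big)^jd_{j-1}^2,\qquad z_0=0 .$$

Suppose that $z_i\le1/2$ for all $i<j$. Then $d_i\le4/3$ for these $i$. Summing the increments gives

$$z_j\le\frac18\sum_{i\ge1}\Big(\frac23\Big)^i+\frac1{48}\cdot\frac{16}9\sum_{i\ge1}\Big(\frac67\Big)^i=\frac14+\frac29<\frac12 .$$

By induction, $d_h\le1+\frac12(2/3)^h$.

For $j>h$ we have $r_j=1$ and $\eta_j=\eta_h\le\frac1{16}(2/3)^h$. Hence $(1+\eta_h)d_j=((1+\eta_h)d_{j-1})^2$, and

$$d_J\le\big((1+\eta_h)d_h\big)^{2^{J-h}}\le\exp\Big(2^{J-h}\cdot\frac9{16}\Big(\frac23\Big)^h\Big)=\exp\Big(\frac{9(T+1)}{16N}\Big).$$

Lemma B.1, applied at the root, proves the overlap bound.

### B.2 Cost

Write $\rho=7/4$ and $\bar\jmath=\min(j,h)$. For $1\le i\le J$, exactly $2^{J-i}$ times are midpoints of intervals of level $i$. Every list at such a time has size $n_i$. The lists at times $0$ and $2^J$ have size 1.

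Fix $j<J$. One endpoint of an interval of level $j$ is the midpoint of its parent, and so has lists of size $n_{j+1}$. The other endpoint is $0$, $2^J$, or a midpoint of level at least $j+2$. Each time is an endpoint of at most two intervals of level $j$.

Taking one call for each interval of level $j$, the total number of entries is thus at most

$$n_{j+1}\Big(2+2\sum_{i=j+2}^J2^{J-i}n_i\Big)=O\big(\kappa^2\rho^{2\bar\jmath}\,2^{J-j}\big).$$

Here we used $n_i\le65\kappa\rho^{\bar\jmath}\rho^{\,i-j}$ for $i\ge j$, and $\rho<2$. The final bound also holds for $j=J$.

Each interval of level $j$ is called $3^{h-\bar\jmath}$ times. So the number of entries at level $j$ is

$$O\Big(\kappa^2\,2^J3^h\,(\rho^2/6)^{\bar\jmath}\,2^{-(j-\bar\jmath)}\Big). \tag{3}$$

Since $\rho^2<6$, these numbers sum to $O(\kappa^2NT)$. This also bounds the number of particles, because each particle indexes a column of some matrix.

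An entry of level 0 is one kernel evaluation. Any other entry takes $O(k)$ operations, in depth $O(\log k)$. All particles are drawn at once and there are $J$ levels. This proves the work and span bounds. ∎

For the variant in Remark 3.2, the two routes always read independent uniform labels, so Lemma B.1 still holds. An entry of level $j$ now takes $O(\kappa\rho^{\bar\jmath})$ operations, in depth $O(\log(\kappa T))$. Multiplying (3) by this cost gives a sum of order $\kappa^3NT$, because $\rho^3=343/64<6$.

## C. Proof of Theorem 3.2

### C.1 A second-moment identity

Fix the record. Let $w=dQ/dV$ and $w_S=dQ_S/dV_S$, with $w_\varnothing=1$. For a function $F$ of the trajectory, let $Z(F)$ be the average of $wF$ over routes, and put $Z=Z(1)$. Then $Z=\hat L/L$, and $\hat Q(F)=Z(F)/Z$ when $Z>0$.

The particle values are independent of the labels, so each route carries a trajectory with law $V$. Hence $\mathbb EZ(F)=Q(F)$, which proves unbiasedness. Define

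$$\Delta(y)=\sum_{S\ne\varnothing}\mathbb P(\mathcal S=S)\,\kappa_S(y).$$

**Lemma C.1.** *For a fixed record with $\Delta<\infty$, every $F\in L^2(Q)$ and every event $B$,*

$$\mathbb EZ^2\le1+\Delta,\qquad \mathbb E\,Z(F-Q(F))^2\le\Delta\operatorname{Var}_QF,\qquad \bar Q(B)\ge\frac{Q(B)}{1+\Delta}.$$

*Proof.* Condition on the labels and on two routes with overlap $S$. Their trajectories agree on $S$. Their other coordinates are independent draws from the proposals. Since $V(wF\mid x_S)=w_S\,Q(F\mid x_S)$, we obtain

$$\mathbb E[Z(F)Z(F')]=\sum_S\mathbb P(\mathcal S=S)\int w_S\,Q(F\mid x_S)\,Q(F'\mid x_S)\,dQ_S. \tag{4}$$

Taking $F=F'=1$ gives the first bound. For the second, take both functions equal to $F-Q(F)$. The empty set then contributes zero. By conditional Jensen, each other integral is at most $\kappa_S\operatorname{Var}_QF$.

Taking $F=\mathbf 1_B$ and $F'=1$ in (4) gives $\mathbb E[Z(\mathbf 1_B)Z]\le(1+\Delta)Q(B)$. By Cauchy–Schwarz,

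$$Q(B)^2=\big(\mathbb EZ(\mathbf 1_B)\big)^2\le\mathbb E\Big[\frac{Z(\mathbf 1_B)}Z\mathbf 1_{Z>0}\Big]\,\mathbb E[Z(\mathbf 1_B)Z]\le\bar Q(B)\,(1+\Delta)\,Q(B).$$

This is the third bound. ∎

### C.2 Accuracy

Two routes choose the same copy with probability $1/R$, and otherwise share no particle. Dummy times do not change $\kappa_S$. Since $3^h\ge T+1$, condition (1) and Theorem 3.1 give

$$\mathbb E\Delta(Y)\le\mathbb E\big[\kappa^{|\mathcal S|}\mathbf 1_{\mathcal S\ne\varnothing}\big]\le\frac{2e^{9/16}}R\le\frac4R. \tag{5}$$

Part (a) follows from the first bound in Lemma C.1.

For (b), the error event implies that either $Z<1/2$ or $|Z(F-Q(F))|>\frac\varepsilon2\sqrt{\operatorname{Var}_QF}$. Given the record, Chebyshev's inequality bounds the probabilities of these events by $4\Delta$ and $4\Delta/\varepsilon^2$. Averaging with (5) gives (b).

The third bound in Lemma C.1 gives $\Vert\bar Q-Q\Vert_{\mathrm{TV}}\le\Delta$, which proves (c).

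### C.3 Computation

Since $3^h<3(T+1)$, Theorem 3.1 gives the stated cost of $\hat L$. Averaging the copies adds $O(\log R)$ to the span.

Treat the value $K_e$ of each level-0 entry $e$ as a separate variable. A route uses each variable at most once. So the $\hat Q$-weight of the routes through $e$ is $\hat L^{-1}K_e\,\partial\hat L/\partial K_e$. The Kaltofen–Singer theorem computes all these weights with the same orders of work and span. Summing them gives all time marginals, and the expectation of any sum of functions of adjacent states, in additional depth $O(\log(\kappa RT))$.

To draw from $\hat Q$, choose a copy with probability proportional to its value. At each entry reached, choose a summand with probability proportional to its value, and continue in both children in parallel. This takes depth $O(\log R+J\log k)$. ∎

## D. Proof of Theorem 3.3

**The models.** Let $D=\lfloor\kappa/12\rfloor$ and $m=\lfloor T/(200\varepsilon)^2\rfloor\ge100T$. A state is a tuple

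$$(\omega,g,u,z)\in\{0,1\}\times\{1,\dots,D\}\times\{1,\dots,m\}\times\{\pm1\}.$$

The observation is its coordinate $z$, and each proposal $V_t$ is uniform. A model is specified by hidden values $g_1^*,\dots,g_T^*\in\{1,\dots,D\}$ and hidden signs $\beta_{t,u}$, for $2\le t\le T$ and $1\le u\le m$. We draw all of these independently and uniformly.

The first state has $g=g_1^*$, and its other coordinates are independent and uniform. For $t\ge2$, a state with $g=g^*_{t-1}$ moves as follows. It keeps $\omega$, sets $g=g_t^*$, draws $u$ uniformly, and draws $z$ with probability $\frac12(1+\omega z\beta_{t,u}/2)$. Any other state moves to a uniform state.

Given $y$ and $\omega$, the coordinates $g$ and $z$ are determined. The coordinates $u$ are independent across times, and each of their values has probability at most $3/m$. There are $4Dm$ states, so $\kappa_S(y)\le(12D)^{|S|}$ for every record. All these models are therefore admissible.

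With $\bar\beta_t=m^{-1}\sum_u\beta_{t,u}$, we have

$$\Lambda=\prod_{t=2}^T\Big(1+\frac{y_t\bar\beta_t}2\Big),\qquad L=2^{-T}\,\frac{1+\Lambda}2,\qquad \psi:=Q(\omega=1)=\frac\Lambda{1+\Lambda}.$$

Since $1-\psi=2^{-T-1}/L$, an estimate of $L$ with relative error $\varepsilon$ yields an estimate of $\psi$ with additive error at most $2\varepsilon$. It suffices to show that, with too few queries, any estimate $\hat\psi$ has $\mathbb P(|\hat\psi-\psi|\le2\varepsilon)<2/3$ on average over the model.

**Change of measure.** Let $\mathbb P_0$ be the law under which the record is uniform and independent of the model, with the algorithm unchanged. Then $d\mathbb P/d\mathbb P_0=(1+\Lambda)/2$. Also $\mathbb E_0\Lambda=1$ and

$$\operatorname{Var}_0\Lambda=\Big(1+\frac1{4m}\Big)^{T-1}-1\le\frac1{399}.$$

It follows that $\Vert\mathbb P-\mathbb P_0\Vert_{\mathrm{TV}}=\frac14\mathbb E_0|\Lambda-1|\le0.02$ and $\mathbb P_0(\Lambda\notin[1/2,2])\le0.02$. We now work under $\mathbb P_0$.

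**Most signs stay hidden.** There are $n=(T-1)m\ge Tm/2$ signs. Reveal $g^*$ to the algorithm for free. In case (ii), do this after it has chosen its batch.

Each query can then be answered by revealing at most one sign. For a simulation, draw $u$, reveal $\beta_{t,u}$, and then draw $z$. In case (i), if $q\le n/2$, at least $n/2$ signs stay hidden.

In case (ii), an evaluation of $M_t(x'\mid x)$ depends on a sign only if the $g$-coordinates of $x$ and $x'$ equal $g_{t-1}^*$ and $g_t^*$. The batch is independent of $g^*$, so this has probability $D^{-2}$. If $q\le D^2n/20$, Markov's inequality shows that at least $n/2$ signs stay hidden with probability at least $0.9$.

**Anti-concentration.** Condition on everything the algorithm has seen and on its own randomness. Then $\hat\psi$ is fixed, and the $n'$ hidden variables $y_t\beta_{t,u}$ are independent uniform signs. Suppose that $n'\ge n/2$.

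Changing one of these variables from $-1$ to $1$ increases $\log\Lambda$ by at least $2/(3m)$. On $\{\Lambda\in[1/2,2]\}$ we have $d\psi/d\log\Lambda\ge2/9$. So the event

$$\mathcal E=\{\Lambda\in[1/2,2],\ |\hat\psi-\psi|\le2\varepsilon\}$$

confines $\log\Lambda$ to an interval of length $18\varepsilon$. As a subset of the cube $\{\pm1\}^{n'}$, it thus contains no chain with more than $1+27\varepsilon m$ elements.

A subset of the cube whose chains have at most $l$ elements has at most $l\binom{n'}{\lfloor n'/2\rfloor}$ elements (Erdős, 1945). Since $\binom{n'}{\lfloor n'/2\rfloor}2^{-n'}\le1/\sqrt{n'}$, the conditional probability of $\mathcal E$ is at most

$$\frac{1+27\varepsilon m}{\sqrt{n'}}\le\frac2{\sqrt{Tm}}+54\varepsilon\sqrt{\frac mT}\le0.1+0.27 .$$

Adding the contributions gives

$$\mathbb P(|\hat\psi-\psi|\le2\varepsilon)\le0.37+0.1+0.02+0.02<2/3 .$$

Some fixed model therefore defeats the algorithm. Since $n\asymp T^2/\varepsilon^2$ and $D\asymp\kappa$, both bounds follow. ∎

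## E. Proofs of the results in Section 3.4

### E.1 Proof of Proposition 3.2

Fix the record, and write $Z=R^{-1}\sum_iZ_i$, where $Z_i$ is the normalised value of the $i$-th copy. Each $Z_i$ is a convex combination of values of $w$ along trajectories with law $V$. Jensen's inequality gives $-\mathbb E\log Z_i\le\mathcal D$ and $0\le-\mathbb E\log Z\le\mathcal D$. This is the first claim.

For the second, assume $\mathcal D<\infty$. Write $\log_-z=\max(0,-\log z)$. As $\mathbb EZ_1=1$, we have $\mathbb E\log_-Z_1\le1+\mathcal D$.

For $z\ge1/2$ we have $z-1-\log z\le(z-1)^2$. Together with Lemma C.1, this gives

$$-\mathbb E\log Z\le\Delta+\mathbb E\big[\mathbf 1_{Z<1/2}\log(1/Z)\big].$$

By convexity, $\log(1/Z)\le R^{-1}\sum_i\log_-Z_i$. By symmetry and independence, the last term is then at most

$$\mathbb P\Big(\sum_{i=2}^RZ_i<R/2\Big)\,(1+\mathcal D).$$

Lemma C.1, applied to one copy, gives $\mathbb EZ_i^2\le v:=1+R\Delta$. Since $Z_i\ge0$, it follows that $\mathbb Ee^{-\lambda Z_i}\le e^{-\lambda+\lambda^2v/2}$ for $\lambda\ge0$. For $R\ge4$ we have $R/2\le\frac23(R-1)$. Chernoff's bound with $\lambda=1/(3v)$ now bounds the probability above by $e^{-(R-1)/(18v)}\le e^{-R/(24v)}$.

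By (5) and Markov's inequality, $R\Delta\le4/\delta$ with probability at least $1-\delta$. On this event $v\le5/\delta$, which proves the claim. For a fixed covered record, (5) gives $R\Delta\le4$ directly. ∎

### E.2 Proof of Corollary 3.1

Let $\bar p(y)=\int L_\theta\,\pi(d\theta)$ be the marginal density of the record. The unnormalised measure $\hat L_\theta\,\pi(d\theta)/\bar p(y)$ is at $L^1$ distance

$$e=\frac1{\bar p(y)}\int|\hat L_\theta-L_\theta|\,\pi(d\theta)$$

from the posterior. Normalising at most doubles this distance, so $\Vert\hat\pi-\pi(\cdot\mid y)\Vert_{\mathrm{TV}}\le e$. If the total mass is zero, then $e=1$, and the bound holds for any choice of $\hat\pi$.

When $L_\theta=0$, we have $\hat L_\theta=0$ almost surely. Fubini's theorem and Theorem 3.2(a) therefore give

$$\mathbb Ee=\int\mathbb E_{Y\sim p_\theta}\big|\hat L_\theta/L_\theta-1\big|\,\pi(d\theta)\le\frac2{\sqrt R}.\qquad ∎$$
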